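# Convergence of the Partially Linearized ADMM for Blind Image Fusion: A Short Proof from a Block Descent Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind fusion of hyperspectral and multispectral images leads to a nonconvex multiblock problem in which every block carries a nonsmooth term. Gao, Ng, and Cui solve it by a partially linearized alternating direction method of multipliers (ADMM) with Moreau envelope smoothing. Their main theorem states that the iterates converge to a stationary point of the smoothed problem. We give a short, self-contained proof. A linear change of variables turns the algorithm into cyclic block descent on a quadratic penalty function, and the multiplier update becomes one of the descent steps. No dual ascent has to be compensated, and no separate lower bound or multiplier bound is needed. The condition $\beta\mu>\sqrt2$ on the penalty and smoothing parameters is relaxed to $\beta\mu>1$. We also recover the $\mathcal O(\epsilon^{-2})$ complexity for the smoothed problem. For the original problem, after two necessary amendments to the statement, we improve $\mathcal O(\epsilon^{-4})$ to $\mathcal O(\epsilon^{-3})$.

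## 1. Introduction.

A hyperspectral image resolves a scene finely in wavelength, and a multispectral image resolves it finely in space. Fusion seeks an image with both qualities. It is called blind when the blur and the spectral response of the sensors must be estimated as well.

The blind model of Gao, Ng, and Cui [5] combines two least-squares terms, a transformed tubal nuclear norm (TTNN), a nonnegativity constraint on the image, and simplex constraints on the sensor parameters. Their algorithm replaces the nonnegativity constraint by its Moreau envelope and applies a partially linearized ADMM. Its global convergence [5, Theorem 5.13] is the subject of this paper.

**1.1. Contributions.** Let $z$ be the splitting variable, $\lambda$ the multiplier, $\beta$ the penalty parameter, and $\varphi_\mu$ the Moreau envelope. Our proof rests on the equivalence
$$\lambda=\nabla\varphi_\mu(z)\iff\lambda=\nabla\varphi_{\mu-1/\beta}(w),\qquad w=z-\lambda/\beta .$$

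(i) *A descent form of the algorithm.* When $(z,\lambda)$ is replaced by $w$, an iteration consists of five block steps of the same form. One inequality gives the decrease in all five blocks, and one formula gives the subgradient bound. Boundedness is read off from the penalty function.

(ii) *A complete proof of the main theorem.* Theorem 4.4 covers all parameters allowed in [5], under the same Kurdyka–Łojasiewicz (KŁ) hypothesis. The proof occupies Sections 4.1 and 4.2. It uses no lemma of [5] and no abstract convergence theorem.

(iii) *Iteration complexity.* The same estimates yield the complexity results of Section 4.3, which the main theorem does not need.

**1.2. Related work.** The usual analysis of nonconvex ADMM [6, 7] follows the augmented Lagrangian. This function rises at the multiplier update, so one bounds the rise and offsets it against a primal decrease. It is also unbounded below, so a further argument must bound it along the iterates. This is the route taken by Li, Ma, and Srivastava [8] for Moreau smoothing, by [5, Lemmas 5.8–5.10], and recently by [10]. Coupled blocks are treated with a regularized augmented Lagrangian in [4]. In [9], dual ascent is controlled without smoothing, under a subtransversality condition.

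The closest simplification is due to Themelis and Patrinos [12], who treat two exactly minimized blocks through the Douglas–Rachford envelope. Our $w$ is the reflected point of that method, and $\beta\mu>1$ is their threshold for a convex smooth term. Their decrease estimate still contains a gradient-difference term of the wrong sign, which they absorb by lower bounds for smooth functions. Table 1.1 compares the arguments.

**Table 1.1.** *Treatment of the multiplier when the smooth block is convex with a $1/\mu$-Lipschitz gradient.*

| Analysis | Potential | Multiplier increment | Condition |
|---|---|---|---|
| [5, 8, 10] | augmented Lagrangian | offset by the $z$-step | $\beta\mu>\sqrt2$ |
| [12] | Douglas–Rachford envelope | offset using smoothness bounds | $\beta\mu>1$ |
| This paper | quadratic penalty | has the favorable sign | $\beta\mu>1$ |

Along the iterates our penalty function equals the augmented Lagrangian. In the absence of the coupling terms, its partial minimum is the envelope of [11]; see [13, Example 4.21]. What we add is the observation that the ADMM itself is block descent on this function.

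The block estimate we then use is that of Bolte, Sabach, and Teboulle [3]. The final KŁ step is a condensed form of the argument of Attouch, Bolte, and Svaiter [1]. Both are written out in full. The order $\epsilon^{-3}$ was obtained by Yuan [14] for a smoothed ADMM with varying parameters and a Lipschitz smoothed term.

**1.3. Organization.** Section 2 fixes notation, and Section 3 states the problem, the algorithm, and the assumptions. Section 4 contains the proofs. Section 5 concludes.

## 2. Preliminaries.

Norms are Euclidean. We write $\mathcal I_C$ for the indicator function of a set $C$ and $P_C$ for the projection onto it. Every function below is the sum of a $C^1$ function and a proper closed convex function. The symbol $\partial$ denotes the gradient of the first plus the subdifferential of the second. If $\nabla h$ is $L$-Lipschitz on a convex set containing $a$ and $a+d$, the *descent lemma* gives
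$$h(a+d)\le h(a)+\langle\nabla h(a),d\rangle+\tfrac L2\|d\|^2 .$$

Let $\varphi=\mathcal I_C$, where $C\subseteq\mathbb R^m$ is nonempty, closed, and convex. For $\mu>0$, the Moreau envelope $\varphi_\mu=\operatorname{dist}^2(\cdot,C)/(2\mu)$ is convex, and its gradient $(z-P_Cz)/\mu$ is $1/\mu$-Lipschitz. The normal cone characterization of $P_C$ says that
$$\lambda=\nabla\varphi_\mu(z)\iff\lambda\in\partial\varphi(z-\mu\lambda),\qquad\text{and then}\quad\varphi_\mu(z)=\tfrac\mu2\|\lambda\|^2. \tag{2.1}$$

**Definition 2.1** (KŁ property [3]). A proper closed function $h$ has the *KŁ property* at $\bar u\in\operatorname{dom}\partial h$ if there are $\rho,\eta>0$ and a continuous concave function $\chi$ on $[0,\eta)$, with $\chi(0)=0$ and with $\chi'$ continuous and positive on $(0,\eta)$, such that
$$\chi'\big(h(u)-h(\bar u)\big)\operatorname{dist}(0,\partial h(u))\ge1$$
whenever $\|u-\bar u\|<\rho$ and $0<h(u)-h(\bar u)<\eta$. It is a *KŁ function* if this holds at every such $\bar u$.

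Every proper closed semi-algebraic function is a KŁ function [2, 3]. We use this fact only to check the hypothesis for the fusion model.

## 3. Problem and algorithm.

**3.1. General optimization problem.** Let $y=(y_1,y_2,y_3)$ and $\mathcal B=\mathcal B_1\times\mathcal B_2\times\mathcal B_3$, where each $\mathcal B_i$ is nonempty, compact, and convex. Let $f,g$ be $C^1$, and let $\psi$ be proper, closed, and convex on $\mathbb R^m$. Put
$$H(x,y)=f(x,y_1,y_2)+g(x,y_3),\qquad F(x,y)=H(x,y)+\psi(x)+\mathcal I_{\mathcal B}(y).$$
The original and smoothed problems of [5] are
$$\min\{F(x,y)+\varphi(s):x=s\},\qquad\min\{F(x,y)+\varphi_\mu(z):x=z\}.$$
Their Lagrangians are
$$\begin{aligned}\mathcal L(x,y,s,\lambda)&=F(x,y)+\varphi(s)+\langle\lambda,x-s\rangle,\\ \mathcal L_\mu(x,y,z,\lambda)&=F(x,y)+\varphi_\mu(z)+\langle\lambda,x-z\rangle .\end{aligned}$$
A point is *stationary* for either problem if the subdifferential of its Lagrangian there contains $0$. It is *$\epsilon$-stationary* if that subdifferential contains a vector of norm at most $\epsilon$.

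**3.2. Algorithmic recursion.** Write $u^t=(x^t,y^t,z^t,\lambda^t)$, and let $u^0$ be any point with $y^0\in\mathcal B$. The recursion [5, (5.6)] is
$$\begin{aligned}
x^{t+1}&=\operatorname*{argmin}_x\Big\{\psi(x)+\langle\nabla_xH(x^t,y^t)+\lambda^t,x\rangle+\tfrac{\tau_x^t}2\|x-x^t\|^2+\tfrac\beta2\|x-z^t\|^2\Big\},\\
z^{t+1}&=\operatorname*{argmin}_z\Big\{\varphi_\mu(z)-\langle\lambda^t,z\rangle+\tfrac\beta2\|x^{t+1}-z\|^2\Big\},\\
\lambda^{t+1}&=\lambda^t+\beta(x^{t+1}-z^{t+1}),\\
y_i^{t+1}&=P_{\mathcal B_i}\Big(y_i^t-\nabla_{y_i}H(x^{t+1},y_{<i}^{t+1},y_{\ge i}^t)/\tau_i^t\Big),\qquad i=1,2,3.
\end{aligned}\tag{3.1}$$

*Assumption* 3.1.

- (i) $\nabla H$ is Lipschitz on bounded subsets of $\mathbb R^m\times\mathcal B$.
- (ii) Each partial gradient in (3.1) is Lipschitz in its own block, on $\mathbb R^m$ or $\mathcal B_i$, with constant $\ell_x^t$ or $\ell_i^t$. When the other blocks lie in a given bounded set, this constant lies in a fixed compact subinterval of $(0,\infty)$.
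- (iii) $\psi$ is coercive, and $\varphi=\mathcal I_C$ as in Section 2.
- (iv) $H$ is bounded below on $\mathbb R^m\times\mathcal B$.

The parameters satisfy
$$\tau_x^t=\ell_x^t/2,\qquad\tau_i^t=\gamma_i\ell_i^t/2\quad(\gamma_i>1),\qquad\beta\mu>1. \tag{3.2}$$

*Remark* 3.2. Items (i)–(iii) are Assumptions 5.7 and 5.12 of [5], with $\ell_x^t=L_x^t+\tilde L_x^t$ in their notation. Condition (3.2) is their (5.9), with $\sqrt2$ lowered to $1$.

Their theorem concerns the functions of the fusion model, and it is asserted under the KŁ property of $\mathcal L_\mu$. In that model $H$ is a sum of squares of polynomials, so (iv) holds. Moreover, $C$ and $\mathcal B$ are polyhedra, and $\psi$ is a multiple of the TTNN, a sum of nuclear norms of linear images of $x$. Hence $\mathcal L_\mu$ is semi-algebraic, and so it is a KŁ function.

For general functions, (iv) cannot simply be omitted. Take $m=1$, $C=\{0\}$, $\psi=|x|$, and $H=-(\beta+1)x^2$. From $(x^0,z^0,\lambda^0)=(1,0,0)$, induction gives $\beta z^t\ge\lambda^t\ge0$ and $x^{t+1}\ge x^t+(\beta+1)/(\tau_x^t+\beta)$, so the iterates diverge.

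## 4. Convergence.

Assumption 3.1 and (3.2) are in force throughout this section.

**4.1. The recursion as block descent.** Set $\nu=\mu-1/\beta>0$. If $w=z-\lambda/\beta$, then $z-\mu\lambda=w-\nu\lambda$, so (2.1) gives
$$\lambda=\nabla\varphi_\mu(z)\iff\lambda=\nabla\varphi_\nu(w). \tag{4.1}$$
Put $w^t=z^t-\lambda^t/\beta$. The optimality condition of the $z$-step reads $\lambda^{t+1}=\nabla\varphi_\mu(z^{t+1})$. Hence
$$\lambda^t=\nabla\varphi_\nu(w^t),\qquad z^t=w^t+\lambda^t/\beta\qquad(t\ge1). \tag{4.2}$$
Thus $u^t$ is a fixed Lipschitz function of $v^t=(x^t,w^t,y_1^t,y_2^t,y_3^t)$. We study $v^t$ through the penalty function
$$E(v)=F(x,y)+\varphi_\nu(w)+\tfrac\beta2\|x-w\|^2 .$$
Split it as $E=Q+r$, where
$$Q=H+\tfrac\beta2\|x-w\|^2,\qquad r(v)=\sum_{j=1}^5r_j(v_j),\qquad(r_1,\dots,r_5)=(\psi,\varphi_\nu,\mathcal I_{\mathcal B_1},\mathcal I_{\mathcal B_2},\mathcal I_{\mathcal B_3}).$$

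Fix $t\ge1$ and let $d=v^{t+1}-v^t$. Let $v^{t,j}$ be $v^t$ with the blocks before the $j$th already updated, so that $v^{t,1}=v^t$ and $v^{t,6}=v^{t+1}$. Define $p_j$, $L_j$, and $\delta_j$ by the following table. Note that $L_j$ is a Lipschitz constant of $\nabla_jQ$ in block $j$, with the other blocks as in $v^{t,j}$.

| Block | $p_j$ | $L_j$ | $\delta_j$ |
|---|---|---|---|
| $x$ | $(\tau_x^t+\beta)d_j$ | $\ell_x^t+\beta$ | $\beta/2$ |
| $w$ | $\beta d_j+\lambda^{t+1}-\lambda^t$ | $\beta$ | $\beta/2$ |
| $y_i$ | $\tau_i^td_j$ | $\ell_i^t$ | $(\gamma_i-1)\ell_i^t/2$ |

**Lemma 4.1.** *For $j=1,\dots,5$,*
$$-\nabla_jQ(v^{t,j})-p_j\in\partial r_j(v_j^{t+1}),\qquad\langle p_j,d_j\rangle\ge\big(\tfrac{L_j}2+\delta_j\big)\|d_j\|^2. \tag{4.3}$$

*Proof.* For $x$ and $y_i$, the inclusion is the optimality condition in (3.1), because $\lambda^t+\beta(x-z^t)=\beta(x-w^t)$. The inequality is an equality by (3.2).

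For $w$, we have $p_2=\beta(z^{t+1}-z^t)$, and the inclusion is the multiplier update:
$$\beta(x^{t+1}-w^t)-p_2=\lambda^t+\beta(x^{t+1}-z^{t+1})=\lambda^{t+1}=\nabla\varphi_\nu(w^{t+1}).$$
The inequality says that $\langle\lambda^{t+1}-\lambda^t,w^{t+1}-w^t\rangle\ge0$, which is the monotonicity of $\nabla\varphi_\nu$. ∎

**4.2. Convergence analysis.** Both estimates that we need come from (4.3).

**Lemma 4.2.** *The sequence $\{v^t\}$ is bounded. There are $\delta,b>0$ and $\xi^{t+1}\in\partial E(v^{t+1})$ such that, for all $t\ge1$,*
$$E(v^{t+1})\le E(v^t)-\delta\|v^{t+1}-v^t\|^2,\qquad\|\xi^{t+1}\|\le b\|v^{t+1}-v^t\|. \tag{4.4}$$

*Proof.* Add the subgradient inequality for $r_j$ given by (4.3) to the descent lemma for $Q$ in block $j$. The gradient terms cancel, leaving
$$E(v^{t,j+1})-E(v^{t,j})\le-\langle p_j,d_j\rangle+\tfrac{L_j}2\|d_j\|^2\le-\delta_j\|d_j\|^2. \tag{4.5}$$
Hence $E(v^t)\le E(v^1)<\infty$. We also have
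$$E(v)\ge\inf_{\mathbb R^m\times\mathcal B}H+\psi(x)+\tfrac\beta2\|x-w\|^2+\mathcal I_{\mathcal B}(y), \tag{4.6}$$
so $E$ is coercive and bounded below, and $\{v^t\}$ is bounded. By Assumption 3.1(ii), the $\delta_j$ then have a lower bound $\delta>0$ independent of $t$. Summing (4.5) over $j$ gives the first estimate.

By (4.3), the vector $\xi^{t+1}$ with blocks
$$\xi_j^{t+1}=\nabla_jQ(v^{t+1})-\nabla_jQ(v^{t,j})-p_j \tag{4.7}$$
belongs to $\partial E(v^{t+1})$. Its norm is at most a constant times $\|d\|$, because $\nabla Q$ and $\nabla\varphi_\nu$ are Lipschitz on the bounded set involved and $\tau_x^t,\tau_i^t$ are bounded. ∎

The hypothesis and the conclusion of the theorem refer to $\mathcal L_\mu$. The next lemma connects them with $E$.

**Lemma 4.3.** *For $v=(x,w,y)$, put $\lambda=\nabla\varphi_\nu(w)$, $z=w+\lambda/\beta$, and*
$$U_\theta(v)=\big(x,y,z,\lambda+\theta\beta(x-z)\big),\qquad0\le\theta\le1 .$$
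*If $\xi=(\xi_x,\xi_w,\xi_y)\in\partial E(v)$, then*
$$\big(\xi_x+(1-\theta)\xi_w,\ \xi_y,\ \theta\xi_w,\ -\xi_w/\beta\big)\in\partial\mathcal L_\mu(U_\theta(v)), \tag{4.8}$$
*and this vector has norm at most $K\|\xi\|$, where $K=2+1/\beta$. If $\mathcal L_\mu$ is a KŁ function, so is $E$.*

*Proof.* We have $\xi_w=\lambda+\beta(w-x)=\beta(z-x)$ and $\xi_x+\xi_w\in\partial_xF(x,y)+\lambda$. Also, $\nabla\varphi_\mu(z)=\lambda$ by (4.1). Substituting these into $\partial\mathcal L_\mu$ gives (4.8), and the triangle inequality gives the bound.

By (2.1) and $x-w=x-z+\lambda/\beta$,
$$E(v)=F(x,y)+\tfrac\mu2\|\lambda\|^2+\langle\lambda,x-z\rangle+\tfrac\beta2\|x-z\|^2=\mathcal L_\mu(U_{1/2}(v)).$$
The map $U_{1/2}$ is continuous. Hence a KŁ inequality for $\mathcal L_\mu$ at $U_{1/2}(\bar v)$ with the function $\chi$ gives one for $E$ at $\bar v$ with $K\chi$. ∎

**Theorem 4.4** ([5, Theorem 5.13], extended to $\beta\mu>1$). *Under Assumption 3.1 and (3.2), the sequence $\{u^t\}$ generated by (3.1) is bounded, and each of its limit points is stationary for the smoothed problem. If $\mathcal L_\mu$ is a KŁ function, as it is for the fusion model, then $\sum_t\|u^{t+1}-u^t\|<\infty$ and the whole sequence converges to a stationary point.*

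*Proof.* By (4.2), $u^t=U_0(v^t)$ for $t\ge1$. The map $U_0$ is Lipschitz, and by (4.8) it sends critical points of $E$ to critical points of $\mathcal L_\mu$. It therefore suffices to prove the corresponding claims for the bounded sequence $\{v^t\}$ and the function $E$.

*Limit points.* By Lemma 4.2, $E(v^t)$ decreases to a finite limit $E^*$. Consequently $a_t:=\|v^t-v^{t-1}\|\to0$ and $\xi^t\to0$. Let $v^{t_k}\to v^*$. The inclusion $\xi^t-\nabla Q(v^t)\in\partial r(v^t)$ gives a subgradient inequality, whose limit along $t_k$ is
$$r(v)\ge E^*-Q(v^*)-\langle\nabla Q(v^*),v-v^*\rangle\qquad\text{for all }v.$$
Taking $v=v^*$ gives $E(v^*)\ge E^*$, and lower semicontinuity gives equality. The displayed inequality now says that $0\in\partial E(v^*)$.

*Convergence.* Put $e_t=E(v^t)-E^*$. If some $e_t$ vanishes, the sequence is constant from then on, by (4.4). Otherwise take $\rho,\eta,\chi$ from the KŁ property of $E$ at $v^*$, and consider only $t\ge2$ so large that $e_t<\eta$.

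If $\|v^t-v^*\|<\rho$, then $\chi'(e_t)\,b\,a_t\ge1$. Concavity and (4.4) give
$$\frac b\delta\big(\chi(e_t)-\chi(e_{t+1})\big)\ge b\,\chi'(e_t)\,a_{t+1}^2\ge\frac{a_{t+1}^2}{a_t}\ge2a_{t+1}-a_t .$$
With $R_t=a_t+(b/\delta)\chi(e_t)$, this reads
$$a_{t+1}\le R_t-R_{t+1}. \tag{4.9}$$
Hence $N_t=\|v^t-v^*\|+R_t$ satisfies $N_{t+1}\le N_t$ whenever $N_t<\rho$. Since $N_{t_k}\to0$, it follows that $N_t\to0$. Thus $v^t\to v^*$, inequality (4.9) holds for all large $t$, and $\sum_ta_t<\infty$. ∎

**4.3. Iteration complexity.** The results of this subsection do not use the KŁ property.

**Theorem 4.5** ([5, Theorem 5.15], extended to $\beta\mu>1$). *For fixed $\beta$ and $\mu$, some $u^t$ with $t=\mathcal O(\epsilon^{-2})$ is $\epsilon$-stationary for the smoothed problem.*

*Proof.* By (4.8) with $\theta=0$ and by (4.4),
$$\sum_{t\ge2}\operatorname{dist}^2(0,\partial\mathcal L_\mu(u^t))\le\frac{K^2b^2}\delta\big(E(v^1)-\inf E\big).$$
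So the smallest of the first $T$ terms is $\mathcal O(1/T)$. ∎

For the original problem the parameters depend on $\epsilon$, so all constants must be uniform in $\epsilon$. We work in the following setting:
$$\begin{gathered}\beta=1/\epsilon,\qquad\mu=\kappa\epsilon\ \text{ with $\kappa$ in a fixed compact subinterval of }(1,\infty),\\ u^0\text{ lies in a fixed bounded set},\qquad\psi\text{ is finite on }\mathbb R^m.\end{gathered}\tag{4.10}$$
The TTNN is finite, so this covers the fusion model. Below, $\epsilon$ is small and $\mathcal O$-constants are independent of $\epsilon$. As in [5], let $s^t=P_Cz^t$. By (2.1), $z^t=s^t+\mu\lambda^t$ and $\lambda^t\in\partial\varphi(s^t)$ for $t\ge1$.

An infeasible start can have energy of order $1/\epsilon$. The next lemma shows that this excess disappears quickly. A similar initial phase occurs in [9, Lemma 4.2].

**Lemma 4.6.** *Under (4.10), $E(v^{t_1})=\mathcal O(1)$ for $t_1=\lceil\epsilon^{-1/2}\rceil+1$.*

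*Proof.* Put
$$q^t=x^{t+1}-w^t,\qquad D_t=\operatorname{dist}(z^t,C),\qquad S_t=\|z^t\|+D_t .$$
Choose $M$, independent of $\epsilon\le1$, that bounds $\|x^0\|$, $\|w^0\|$, and $S_0$. For any $\zeta\in\partial\psi(w^t)$, optimality of the $x$-step and monotonicity of $\partial\psi$ give
$$(\beta+\tau_x^t)\|q^t\|\le\|\zeta+\nabla_xH(x^t,y^t)+\tau_x^t(w^t-x^t)\|.$$
A finite convex function has bounded subgradients on bounded sets. Hence there is a constant $A$ such that $\|q^t\|\le A\epsilon$ whenever $\|x^t\|,\|w^t\|\le M+1$.

The multiplier update reads
$$z^t+q^t=z^{t+1}+\epsilon\lambda^{t+1}=s^{t+1}+(\mu+\epsilon)\lambda^{t+1}.$$
Since $\lambda^{t+1}$ is normal to $C$ at $s^{t+1}$, we have $D_{t+1}=\mu\|\lambda^{t+1}\|$, and taking distances to $C$ gives
$$(1+1/\kappa)D_{t+1}=D_{t+1}+\epsilon\|\lambda^{t+1}\|\le D_t+\|q^t\|. \tag{4.11}$$
Therefore $\|w^{t+1}\|\le S_{t+1}\le S_t+2\|q^t\|$, while $\|x^{t+1}\|\le\|w^t\|+\|q^t\|$.

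For small $\epsilon$ we have $2A\epsilon t_1\le1$. Induction then shows that $\|x^t\|$, $\|w^t\|$, and $S_t$ are at most $M+2A\epsilon t$ for all $t\le t_1$. In this range, (4.11) gives
$$D_t\le(1+1/\kappa)^{-t}D_0+\kappa A\epsilon .$$
Thus $\lambda^{t_1-1}$ and $\lambda^{t_1}$ are $\mathcal O(1)$. Finally, $x^t-w^t=\epsilon(2\lambda^t-\lambda^{t-1})$, so
$$E(v^{t_1})=F(x^{t_1},y^{t_1})+\tfrac\nu2\|\lambda^{t_1}\|^2+\tfrac\epsilon2\|2\lambda^{t_1}-\lambda^{t_1-1}\|^2=\mathcal O(1).\qquad∎$$

**Theorem 4.7.** *Under (4.10), there is a constant $c$, independent of $\epsilon$, such that $(x^t,y^t,s^t,\lambda^t)$ is $c\epsilon$-stationary for the original problem for some $t=\mathcal O(\epsilon^{-3})$. In particular, the parameters $\beta=c/\epsilon$ and $\mu=\kappa\epsilon/c$ give an $\epsilon$-stationary point within $\mathcal O(\epsilon^{-3})$ iterations.*

*Proof.* By Lemma 4.6, (4.5), and (4.6), the points $(x^t,y^t)$ with $t\ge t_1$ lie in a bounded set independent of $\epsilon$. The constants in Assumption 3.1 are therefore uniform. Since $1/\nu=\mathcal O(\beta)$, formulas (4.7) and (4.5) give, for $t\ge t_1$,
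$$\|\xi^{t+1}\|^2\le\mathcal O(\beta^2)\big(\|d_x\|^2+\|d_w\|^2\big)+\mathcal O(1)\|d_y\|^2\le\mathcal O(\beta)\big(E(v^t)-E(v^{t+1})\big).$$
Hence $\sum_{t>t_1}\|\xi^t\|^2=\mathcal O(1/\epsilon)$. So $\|\xi^t\|\le\epsilon$ for some $t>t_1$ with $t=\mathcal O(\epsilon^{-3})$.

At this index, the inclusion $\xi_x^t+\xi_w^t\in\partial\psi(x^t)+\nabla_xH(x^t,y^t)+\lambda^t$ shows that $\lambda^t=\mathcal O(1)$. The vector
$$\big(\xi_x^t+\xi_w^t,\ \xi_y^t,\ 0,\ \mu\lambda^t-\xi_w^t/\beta\big)\in\partial\mathcal L(x^t,y^t,s^t,\lambda^t)$$
therefore has norm $\mathcal O(\epsilon)$. The last assertion follows on replacing $\epsilon$ by $\epsilon/c$. ∎

*Remark* 4.8. Theorem 5.16 of [5] states the bound $\mathcal O(\epsilon^{-4})$ with $c=1$ and without finiteness of $\psi$. Neither of our two amendments can be dropped. In both examples below, $m=1$.

(a) Let $C=[0,\infty)$, $\psi=|x|$, and $H=(x+3)^2/2$. The point $x=z=-2\mu/(1+\mu)$, $\lambda=z/\mu$ is fixed by (3.1). For $\beta=1/\epsilon$ and $\mu\le1$, it has $|x-s|\ge\mu>\epsilon$. So $c=1$ fails.

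(b) Let $C=(-\infty,0]$, $H=0$, and $\psi(x)=x-3x^{1/3}$ with domain $[0,\infty)$. Start from $x^0=z^0=\lambda^0=0$. Then (4.2) and (4.5) hold from $t=0$, so $E(v^t)\le0$. Since $\psi\ge-2$, we obtain $\nu|\lambda^t|^2\le4$, that is, $\lambda^t=\mathcal O(\epsilon^{-1/2})$. A $c\epsilon$-stationary point needs $0<x\le c\epsilon$, and hence $\lambda\ge(c\epsilon)^{-2/3}-1-c\epsilon$. For any fixed $c$ and small $\epsilon$, no iterate qualifies.

## 5. Conclusion.

When $\beta\mu>1$, the partially linearized ADMM of [5] is a cyclic block descent method for $F(x,y)+\varphi_{\mu-1/\beta}(w)+\frac\beta2\|x-w\|^2$. The multiplier step decreases this function because the gradient of a convex function is monotone. Global convergence then follows from one block estimate and the KŁ inequality at one limit point. The same estimate gives the iteration bounds for the smoothed and original problems.
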